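# Matching the Best Mixture Can Be Exponentially Easier than Finding It: Distribution Mismatch in Improper Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to learn the best random mixture of $M$ given controllers in an unknown $\gamma$-discounted Markov decision process. The learner uses rollouts from a reset distribution, and its guarantee must not depend on the number of states. Suppose that the visitation measure of the best mixture is at most $1+\delta$ times the reset distribution. Let the normalized accuracy $\varepsilon$ be at most a small constant, let $\delta\le\varepsilon/100$, and put $k=\delta/(\varepsilon(1-\gamma))$.

For $k\le1/8$, polynomially many samples suffice. For $k$ above an absolute constant, we determine the sample complexity up to polynomial factors and a constant in the exponent. Returning *some policy* that is within $\varepsilon$ of the best mixture takes $\binom{M+\lceil k\rceil}{M}^{\Theta(1)}$ samples. Returning such a *mixture* takes $k^{\Theta(M)}$ samples, where the lower bound assumes $1/(1-\gamma)\ge Mk\log k$. Thus a mismatch of $1+O(\varepsilon(1-\gamma))$ can make the best mixture exponentially hard to find while its performance remains easy to match.

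## 1 Introduction

A network operator often has several schedulers available and no reliable model with which to choose among them. Zaki, Mohan, Gopalan and Mannor [1] propose to draw one of these controllers at random in every slot, and to tune the probabilities by policy gradient. They state an $O(1/t)$ convergence bound for exact gradients and use rollouts in practice.

Their bound involves the reset distribution $\mu$ in two ways. The *mismatch coefficient* $\|d_\mu^{\pi^*}/\mu\|_\infty$ compares $\mu$ with the states visited by the best mixture $\pi^*$. The factor $\|1/\mu\|_\infty$ is at least the number of states, and is infinite for queues with unbounded buffers. Since only $M$ weights are being learned, one would like to keep the first factor and discard the second.

We show how far this can be done, by any algorithm that uses rollouts. Write the mismatch as $1+\delta$ and the effective horizon as $H=1/(1-\gamma)$. For small $\varepsilon$ and $\delta\le\varepsilon/100$, the answer is governed by $k=\delta H/\varepsilon$. The table omits factors polynomial in $M,H,1/\varepsilon$.

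| Required output | $k\le 1/8$ | $k$ above an absolute constant |
|---|---|---|
| a mixture (*finding*) | polynomial | $k^{\Theta(M)}$ (lower bound for $H\ge Mk\log k$) |
| any policy (*matching*) | polynomial | $\binom{M+\lceil k\rceil}{M}^{\Theta(1)}$ |

The main contribution is the pair of lower bounds. They use general finite MDPs with very large state spaces, rather than the Bernoulli queueing model of [1].

**Related work.** The mixture framework is developed further in [2, 3]. With a known model, optimizing a state-independent randomized controller is NP-hard [9]. Our bounds are statistical and need no complexity assumption.

The closest lower bounds concern policy learning with resets, a protocol due to Kakade and Langford [4]. Krishnamurthy, Li and Sekhari [6] prove a $2^{\Omega(H)}$ bound for a class of $2^H$ policies under constant concentrability. Li [7] obtains such a bound for a realizable class with coefficient $4$, and obtains $\exp(\Theta(\sqrt H))$ under pushforward concentrability. In those results $\mu$ covers many policies, to within a constant factor, and the learner returns a member of the class. Here, as in [1], $\mu$ need cover only the best mixture. We take the coefficient down to $1+O(\varepsilon/H)$, locate the point at which hardness begins, and separate the two kinds of output.

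Several tools are borrowed. Hiding states behind random labels is standard [10, 6], and decoy states in the reset distribution appear in [11, 6, 7]. Collision counts come from uniformity testing [14]. Our upper bound for $k\le1/8$ combines the total-variation analysis of Bagnell et al. [5] with no-regret updates [12, 13]. Acting in blocks is used in [7, 8], and slower switching is suggested in [2].

## 2 System Setting

An *instance* is a finite MDP with rewards in $[0,1]$, discount factor $\gamma$ and reset distribution $\mu$, together with stationary controllers $K_1,\dots,K_M$. Put $H=1/(1-\gamma)$. The normalized value and visitation measure of a policy $\pi$ are
$$v(\pi)=(1-\gamma)\,\mathbb E^\pi_\mu\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_\mu(s_t=s).$$

**Mixtures.** A mixture $p$ in the simplex $\Delta_M$ calls $K_m$ with probability $p_m$, independently in every slot. Mixtures form the closure of the softmax class of [1]. Let $v^*=\max_p v(p)$. The instance has *mismatch at most $1+\delta$* if some maximizer $p^*$ satisfies $d^{p^*}\le(1+\delta)\mu$ pointwise.

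**Learning from Rollouts.** The learner knows the state and action sets, the controllers, $\gamma$, $\delta$ and $\varepsilon$. It does not know the transitions, the rewards or $\mu$. One *sample* is either a reset, which draws a new state from $\mu$, or one transition from the current state. States and rewards are observed. The learner may be randomized and adaptive, but it cannot restore an earlier state.

**Finding and Matching.** Let $N_{\rm find}$ be the least budget with which a learner, on every instance of mismatch at most $1+\delta$, returns a mixture of value at least $v^*-\varepsilon$ with probability at least $2/3$. Define $N_{\rm match}$ in the same way, but allow any randomized, history-dependent policy as output. One-state instances show that $1\le N_{\rm match}\le N_{\rm find}$.

Throughout, we assume
$$M\ge2,\qquad 0<\varepsilon\le\tfrac1{4000},\qquad 0\le\delta\le\tfrac{\varepsilon}{100},\qquad\text{and put}\quad k=\frac{\delta H}{\varepsilon}.\tag{1}$$
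The letters $c,C$ denote positive absolute constants, and $\mathrm{poly}$ denotes a fixed polynomial in $M,H,1/\varepsilon$. Logarithms are natural.

## 3 Learning under Small Mismatch

**Theorem 1 (Upper Bounds).** Assume (1). If $k\le1/8$, then $N_{\rm find}\le\mathrm{poly}$. For every $k$,
$$N_{\rm find}\le(1+16k)^M\,\mathrm{poly},\qquad N_{\rm match}\le\binom{M+\lceil k\rceil}{M}^{C}\mathrm{poly}.$$

**Theorem 2 (Cost of Matching).** Assume (1) and $k\ge C$. Then
$$N_{\rm match}\ge c\binom{M+\lceil k\rceil}{M}^{c}.$$

**Theorem 3 (Cost of Finding).** Assume (1), $k\ge C$ and $H\ge Mk\log k$. Then
$$N_{\rm find}\ge\frac{(ck)^{(M-1)/8}}{Mk}.$$
In the hard instances $\mu$ has full support and the best mixture $p^*$ has no zero weight.

In both lower bounds, $K_m$ is simply "always play action $m$".

For a concrete case, fix $\varepsilon$, take $k$ to be a sufficiently large constant, and let $H=Mk\log k$. The mismatch is then $1+O(1/M)$. Matching takes $M^{O(1)}$ samples, whereas finding takes $2^{\Omega(M)}$. In particular, no rollout algorithm finds the best mixture with a number of samples polynomial in $M$, $H$, $1/\varepsilon$ and the mismatch coefficient.

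### 3.1 Ascent from the Reset Distribution

Let $Q^p(s,m)\in[0,H]$ be the expected discounted reward for calling $K_m$ at $s$ and following $p$ afterwards. Put $q_p(m)=\mathbb E_{s\sim\mu}Q^p(s,m)$, so that $v(p)=\langle q_p,p\rangle/H$. Algorithm 1 follows $q_p$ in place of the value gradient, which averages over $d^p$.

> **Algorithm 1: Reset Ascent**
>
> **Input:** a closed convex set $U\subseteq\Delta_M$.
>
> Set $T=\lceil128MH^2/\varepsilon^2\rceil$ and $\lambda=\sqrt{2/(MH^2T)}$. Choose $p_1\in U$.
>
> **For** $t=1,\dots,T$:
> 1. Use rollouts to obtain $\hat q_t\in[0,H]^M$ with $\|\hat q_t-q_{p_t}\|_\infty\le\varepsilon/16$.
> 2. Let $p_{t+1}$ be the Euclidean projection of $p_t+\lambda\hat q_t$ onto $U$.
>
> **Return** the iterate with the largest estimated value $\langle\hat q_t,p_t\rangle/H$.

By Hoeffding's inequality, truncated rollouts make all the estimates accurate with probability $1-\zeta$, using $\mathrm{poly}\cdot\log(2/\zeta)$ samples.

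**Lemma 4.** Let $p^\circ\in U$ be any mixture with $\|d^{p^\circ}-\mu\|_1\le2\delta$. Suppose that $\delta H\operatorname{diam}_{\ell_1}(U)\le\varepsilon/4$ and that the estimates are accurate. Then some iterate has value at least $v(p^\circ)-\varepsilon/2$.

*Proof.* The performance difference identity [4] states that
$$v(p^\circ)-v(p)=\mathbb E_{s\sim d^{p^\circ}}\sum_m(p^\circ_m-p_m)Q^p(s,m).$$
The sum has absolute value at most $\frac H2\|p^\circ-p\|_1$. Replacing $d^{p^\circ}$ by $\mu$ therefore gives
$$v(p^\circ)-v(p_t)\le\langle q_{p_t},p^\circ-p_t\rangle+\varepsilon/4\le\langle\hat q_t,p^\circ-p_t\rangle+3\varepsilon/8.$$
Projection does not increase the distance to $p^\circ$. Expanding $\|p_t+\lambda\hat q_t-p^\circ\|_2^2$ and telescoping gives
$$\sum_t\langle\hat q_t,p^\circ-p_t\rangle\le\frac1\lambda+\frac{\lambda TMH^2}{2}=H\sqrt{2MT}\le\frac{\varepsilon T}8.$$
Now average over $t$. ∎

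### 3.2 Proof of Theorem 1

The mismatch assumption implies $\|d^{p^*}-\mu\|_1\le2\delta$. Selecting an iterate by its estimated value loses at most $\varepsilon/8$. For $k\le1/8$, Lemma 4 with $U=\Delta_M$ therefore proves all the claims. Assume $k>1/8$.

**Finding.** By the volume bound, $(1+16k)^M$ $\ell_1$-balls of radius $1/(8k)$ cover $\Delta_M$. Run Algorithm 1 on the intersection of each ball with $\Delta_M$, with $\zeta=\frac13(1+16k)^{-M}$. Return the iterate with the best estimate overall. Lemma 4 applies to a ball containing $p^*$.

**Matching.** Let $\ell=\lceil64k\rceil$, which is at most $H$ by (1). Treat $\ell$ slots as one step. The new discount factor is $\gamma^\ell$, and the new horizon is $H'=1/(1-\gamma^\ell)\le2H/\ell$. The new reward is the discounted average of the $\ell$ rewards, so normalized values are unchanged.

For each multiset of $\ell$ controllers, introduce a block controller that calls them in uniformly random order. There are at most $\binom{M+\ell}{M}\le\binom{M+\lceil k\rceil}{M}^{64}$ block controllers. The policy $p^*$ is a mixture of them, with multinomial weights.

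Let $P$ be the transition matrix of $p^*$, let $d=d^{p^*}$, and let $d'$ be its visitation measure in the blocked MDP. Then $d'=\mu R$ and $d=\mu AR$, where
$$R=(1-\gamma^\ell)\sum_{t\ge0}\gamma^{\ell t}P^{\ell t},\qquad A=\frac{1-\gamma}{1-\gamma^\ell}\sum_{i<\ell}\gamma^iP^i$$
are stochastic matrices. From $d=(1-\gamma)\mu+\gamma dP$ we get $\|dP-d\|_1\le2\delta/(H-1)$. For $i<\ell$ it follows that
$$\|\mu P^i-\mu\|_1\le2\|d-\mu\|_1+i\|dP-d\|_1\le6\delta.$$
Hence $\|d-d'\|_1\le6\delta$ and $\|d'-\mu\|_1\le8\delta$.

Since $4\delta H'/\varepsilon\le8k/\ell\le1/8$, Lemma 4 applies in the blocked MDP. We use it with $4\delta$ in place of $\delta$, the whole simplex as $U$, and $p^*$ as comparator. ∎

## 4 Lower Bounds

Our instances repeatedly test a string of $n$ actions against a hidden mixture $p_z$. If $\mu$ is nearly stationary for $p_z$, some resets land in the middle of a test whose first actions were drawn from $p_z$. The outcome of that test could reveal $z$. We add decoy states that cancel this evidence, and we charge them to the mismatch.

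### 4.1 Masking a Test

Actions are letters in $[M]$. We write $\mathbb E_p$ for expectation over i.i.d. letters with law $p$, and $\mathbb E_z$ for the uniform average over a finite set $Z$.

A *test family* of length $n$ consists of:

- mixtures $p_z$ for $z\in Z$;
- functions $u_{z,j},h_j:[M]^{n-j}\to[-1,1]$ for $0\le j<n$;
- numbers $\kappa_1,\dots,\kappa_{n-1}>0$.

Write $g_z=u_{z,0}$, and let $g_{z,j}(x)=\mathbb E_{y\sim p_z^{\otimes j}}\,g_z(yx)$. We require the following.

- **(T1)** $|u_{z,j}(x)-g_{z,j}(x)|\le\kappa_j$ for all $z$, $x$ and $j\ge1$.
- **(T2)** $\mathbb E_z|u_{z,j}(x)-h_j(x)|\le\alpha$ for all $x$ and $j\ge0$.
- **(T3)** For all $z$ and $j\ge0$, the function $p\mapsto\mathbb E_pu_{z,j}$ is maximized at $p_z$. Moreover, $\sigma=\mathbb E_{p_z}g_z$ does not depend on $z$.

We call $\kappa=\sum_j\kappa_j$ the *cost* and $\alpha$ the *leakage*. Informally, $g_{z,j}$ is what a reset would reveal, and $u_{z,j}$ is what remains after masking.

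**Lemma 5 (Masking).** Let a test family satisfy $n\le H/2$ and $12\eta\kappa/H\le\delta$, where $0<\eta\le1/2$. For arbitrarily large $B$ there are instances on a common state space, indexed by $z$ and a random labelling, and a *null system* independent of $z$, with these properties.

(a) There are $v_0$ and $a_j\ge0$, independent of $z$ and $p$, with $a_0\ge1/36$ and
$$v(p)=v_0+\eta\sum_{j<n}a_j\,\mathbb E_pu_{z,j}.\tag{2}$$
The mixture $p_z$ is optimal, and $d^{p_z}\le(1+\delta)\mu$.

(b) Let a learner use at most $N$ samples, optionally followed by one episode of independent geometric length with mean $H-1$. Its run on a random instance can be coupled with a run on the null system that is independent of $z$. The two runs differ with probability at most $\eta\alpha(N+2)+o(1)$, where $o(1)\to0$ as $B\to\infty$, uniformly over learners.

(c) If $g_z\ge0$, every policy has value at least $v_0-\delta/8$. If every $h_j$ is zero, every policy has value $v_0$ in the null system.

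*Proof.* We first describe the unlabelled MDP and give each state a weight $\omega$. The reset distribution $\mu$ is proportional to $\omega$. For a string $y$, let $p_z(y)$ denote its probability under $p_z$.

*Holding states.* State $b\in\{0,1\}$ has reward $b$ and weight $H(1+(2b-1)\eta\sigma)/2\ge H/4$. Under any action, it moves to the empty test state with probability $1/H$ and otherwise stays.

*Test states.* A string $y$ of length $j<n$ is a state with *clock* $j$, reward $1/2$ and weight $p_z(y)$. Each action is appended to the string. When the string $x$ reaches length $n$, the next state is $1$ with probability $(1+\eta g_z(x))/2$, and $0$ otherwise.

*Decoy states.* These are triples $(i,\xi,y)$ with $1\le i<n$, a sign $\xi$, clock $i+|y|<n$ and reward $1/2$. For empty $y$ we include only $\xi=+1$, with weight $\eta\kappa_i$. For nonempty $y$, each sign has weight $(2\eta\kappa_i/H)\,p_z(y)$. Actions are again appended. When the string $x$ reaches length $n-i$, the next state is $1$ with probability
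$$\frac12\left(1+\xi\,\frac{u_{z,i}(x)-g_{z,i}(x)}{\kappa_i}\right),$$
and $0$ otherwise. This is a probability by (T1). The total decoy weight is at most $\eta\kappa(1+4n/H)\le3\eta\kappa$.

**Mismatch.** Split $\omega=\omega_{\rm main}+\omega_{\rm dec}$ into its non-decoy and decoy parts. We bound the visitation measure that each part generates under $p_z$. The flow equations show that $\omega_{\rm main}$ is invariant, so it generates itself.

A decoy can be reached only from its own prefixes. A decoy with empty $y$ thus receives $1/H$ times its weight. One with nonempty $y$ receives at most
$$\frac1H\Big(\eta\kappa_i+n\cdot\frac{2\eta\kappa_i}H\Big)p_z(y)\le\frac{2\eta\kappa_i}H\,p_z(y),$$
which is its weight.

Mass leaving the decoys enters a holding state. A point mass there is at most $(4/H)\,\omega_{\rm main}$, and invariance preserves this bound at all later times. So $\omega_{\rm dec}$ contributes at most $(12\eta\kappa/H)\,\omega_{\rm main}$ on non-decoy states. Altogether, $d^{p_z}\le(1+\delta)\mu$.

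**Phases.** The *phase* of a holding state is its bit, and the phase of any other state is its clock. The total weight of a phase does not depend on $z$. For clock $j$ it is $W_j$, where $W_0=1$ and
$$W_j=1+\eta\kappa_j+\frac{4\eta}H\sum_{i<j}\kappa_i\qquad(j\ge1).$$

Suppose only phases are observed. A learner that joins a test at clock $j$ learns nothing further until the test ends. If it plays $x$, the test states contribute $\eta g_{z,j}(x)$ to the weighted bias of the outcome. The decoy $(j,+1,\varnothing)$ contributes $\eta(u_{z,j}(x)-g_{z,j}(x))$. All other decoys cancel in pairs of opposite sign. The outcome is therefore $1$ with probability
$$\frac12\big(1+\eta\,u_{z,j}(x)/W_j\big).\tag{3}$$
This also holds, with $j=0$, for a test entered from a holding state. The null system is the same process on phases, with $h_j$ replacing $u_{z,j}$ in (3).

**Values.** The times at which holding periods start and end do not depend on the actions or on the bits. Summing the centred rewards $r-1/2$ over these periods gives (2). Here $v_0$ is $1/2$ plus the contribution of a holding period in progress at time zero. Optimality of $p_z$ now follows from (T3).

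A reset lands in a holding state with probability at least $H/(H+n+3\eta\kappa)\ge1/2$. A holding time $X$ satisfies $\mathbb E\gamma^X=\gamma/(1+\gamma)$. The holding period after the first full test therefore has expected normalized discounted length $\gamma^{n+1}/(1+\gamma)^2\ge1/9$, because $\gamma^n\ge1-n/H\ge1/2$. Its mean centred reward is $\eta\,\mathbb E_pg_z/2$. Hence $a_0\ge1/36$.

If $g_z\ge0$, only a test begun at a decoy can have negative bias, whatever the policy observes. Such a start has probability at most $3\eta\kappa/H\le\delta/4$ and loses at most $1/2$. If every $h_j$ is zero, all outcomes in the null system are fair coins. This proves (c).

**Labels.** Let $B$ be a multiple of the number of states in each phase. Replace each state by equally many copies, so that every phase has $B$ copies in total. Every reset and transition, including a self-loop, selects a uniform copy of its destination. Name the copies in each phase by a uniformly random bijection with $[B]$. The observed state is the phase together with this name. Values of mixtures and the mismatch bound are unchanged.

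Let $S$ be the number of unlabelled states. Among $t$ draws, a copy repeats with probability at most $t^2S/B$. Until then, each name is uniform among the unused names of its phase, independently of the underlying state. Give the null system names generated by this rule. Up to an event of probability $o(1)$, the names then carry no information, and the learner faces the process (3).

Couple this process with the null system by using the same uniform variable for each outcome. The null run is independent of $z$. By (T2), each of its completed tests causes a disagreement with probability at most $\eta\alpha/2$. At most $N$ tests end during learning, and at most two end in expectation during the extra episode. A union bound proves (b). ∎

### 4.2 A Grid of Mixtures

A controller may be listed twice, so for odd $M$ we may use the lower bound for $M-1$. Assume from now on that $M=2D$, and write the letters as $(i,\pm)$ with $i\in[D]$.

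For a mixture $p$, put $w_p=Mp-\mathbf 1$. In the rest of this section we use the normalized inner product $\langle w,w'\rangle=\frac1M\sum_mw_mw'_m$ and its norm.

For an integer $G\ge16$ and $z\in\Gamma=\{0,\frac1G,\dots,\frac{G-1}G\}^D$, define
$$\nu_z(i,\pm)=\frac{1\pm z_i}M,\qquad w_z=w_{\nu_z}.$$

**Lemma 6.** For every $w\in\mathbb R^M$, at most $8^D$ points $z\in\Gamma$ satisfy $\|w-w_z\|\le1/G$.

*Proof.* Put $b_i=(w(i,+)-w(i,-))/2$. The condition implies $\sum_i(Gz_i-Gb_i)^2\le D$. The number of such $z$ is at most
$$e^D\prod_i\sum_{l\in\mathbb Z}e^{-(l-Gb_i)^2}\le\big(e(1+\sqrt\pi)\big)^D\le8^D.\qquad∎$$

### 4.3 Proof of Theorem 2

Let $n_0=\lfloor k/1728\rfloor\ge1$. We construct sets $T_z\subseteq[M]^n$, with $n\le n_0$, that have two properties. Each set has probability at least $1/2$ under some mixture. Each string belongs to at most a fraction $\alpha$ of the sets.

*Case $n_0\ge512M$.* Take $G=\lfloor\sqrt{n_0/(2M)}\rfloor$, $n=2MG^2$ and $Z=\Gamma$. Let $T_z$ consist of the strings whose empirical distribution $\hat p$ satisfies $\|w_{\hat p}-w_z\|\le1/G$. Under $\nu_z$ we have $\mathbb E\|w_{\hat p}-w_z\|^2\le M/n$, so $T_z$ has probability at least $1/2$. Lemma 6 gives $\alpha=(8/G)^D\le G^{-M/8}$.

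*Case $n_0<512M$.* Take $n=\min(n_0,M/2)$, and let $Z$ be the family of $n$-subsets of $[M]$. Let $T_z$ consist of the strings in $z^n$ with at least $n/4$ distinct letters. Under the uniform distribution on $z$, the number of distinct letters is at most $n$ and has mean at least $(1-1/e)n$. Hence $T_z$ has probability at least $1/2$. A string with at least $n/4$ distinct letters lies in at most a fraction $\alpha=(n/M)^{n/4}$ of the sets.

In the first case $\lceil k\rceil\le CMG^2$. In the second, $n\le\lceil k\rceil\le Cn$ and $M/n\ge2$. Apply $\log\binom{x+y}{x}\le x\log(e(1+y/x))$ with $x=M$ in the first case and $x=\lceil k\rceil$ in the second. In both cases,
$$\log(1/\alpha)\ge c\log\binom{M+\lceil k\rceil}{M}.\tag{4}$$

Let $p_z$ maximize $\mathbb P_p(T_z)$ over all mixtures, and set
$$g_z=\frac{\mathbf 1_{T_z}}{2\,\mathbb P_{p_z}(T_z)}\in[0,1].$$
Take $h_j=0$ for all $j$, and take $u_{z,j}=0$ and $\kappa_j=1$ for $j\ge1$. This is a test family with $\sigma=1/2$, cost at most $n$ and leakage $\alpha$. Lemma 5 applies with $\eta=144\varepsilon$, and (2) gives $v^*\ge v_0+2\varepsilon$.

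Let $\hat\pi$ be the output of a successful learner with budget $N$. Its value is the expected reward at an independent geometric time in one extra episode. Parts (b) and (c) of Lemma 5 show that $Y=v(\hat\pi)-v_0+\delta/8$ satisfies
$$Y\ge0,\qquad\mathbb EY\le\delta/8+144\,\varepsilon\alpha(N+2)+o(1).$$
Success requires $Y\ge\varepsilon$. By Markov's inequality, letting $B\to\infty$,
$$\tfrac23\le\tfrac1{800}+144\,\alpha(N+2).$$
Since $N\ge1$, we get $N\ge1/(750\alpha)$. Now use (4). ∎

### 4.4 Proof of Theorem 3

The preceding tests have cost of the same order as their length. We now build tests that hide $G^{\Omega(M)}$ candidates at a cost *independent of $M$*.

The quantity $\|w_z\|^2$ takes at most $DG^2$ values on $\Gamma$. Choose a most frequent value $\varrho\le1$, let $Z$ be its level set, and take $p_z=\nu_z$. Then $|Z|\ge G^D/(DG^2)$. Put
$$\alpha=DG^2(8/G)^D,\qquad\beta=\frac1{36G^2},\qquad J=\lceil96M/\beta^2\rceil,\qquad L=2J\lceil\log G\rceil.$$

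**Proposition 7.** There is a test family with these mixtures $p_z$, length $n=3L$, cost at most $131/\beta^2$, leakage $\alpha$ and $\sigma=0$, with the following property. For every mixture $p$, all but a fraction $4\alpha$ of the points $z\in Z$ satisfy $\mathbb E_pg_z\le-1/48$.

The test is the average of three penalties. Two of them keep $p$ close to a sphere containing the candidates. The third uses the fact that a point near this sphere can be separated from almost all candidates by a hyperplane.

**Separation.** Let $w_p^{\rm s}$ be obtained from $w_p$ by averaging the two coordinates of each pair $(i,\pm)$. Call $p$ *regular* if
$$\big|\|w_p\|^2-\varrho\big|\le\beta\quad\text{and}\quad\|w_p^{\rm s}\|^2\le\beta.$$
Given $\varphi\in[-1,1]^M$ and $\tau\in\mathbb R$, call $z$ *exempt* if $\mathbb E_{p_z}\varphi>\tau-\beta$. Call $(\varphi,\tau)$ *admissible* if at most a fraction $\alpha$ of $Z$ is exempt.

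**Lemma 8.** For every regular $p$ there is an admissible $(\varphi,\tau)$ with $\mathbb E_p\varphi=\tau+3\beta$.

*Proof.* Write $w=w_p$. Take $\varphi=\min(w,1)$ coordinatewise, and $\tau=\mathbb E_p\varphi-3\beta$. Since $w\ge-1$, we have $w\le2w^{\rm s}+1$, and hence $\|w-\varphi\|\le2\|w^{\rm s}\|\le2\sqrt\beta$.

With $t=\|w-w_z\|$, and using $2\langle w,w-w_z\rangle=t^2+\|w\|^2-\varrho$, we obtain
$$\mathbb E_p\varphi-\mathbb E_{p_z}\varphi=\langle\varphi,w-w_z\rangle\ge\frac{t^2-\beta}2-2\sqrt\beta\,t.$$
If $t>1/G=6\sqrt\beta$, this is at least $4\beta$, and $z$ is not exempt. By Lemma 6, at most $8^D\le\alpha|Z|$ points are exempt. ∎

*Proof of Proposition 7.* Split a string into three blocks $y,y',y''$ of length $L$.

**Two collision penalties.** Consider two relations on letters: being equal, and belonging to the same pair $(i,\pm)$. Two independent letters from $p$ are related with probability
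$$s(p)=\frac{1+\|w_p\|^2}M\qquad\text{or}\qquad s(p)=\frac{2(1+\|w_p^{\rm s}\|^2)}M,$$
respectively. For either relation, $s=s(p_z)$ is independent of $z$ and lies in $[1/M,2/M]$. If $p$ is not regular, then $|s(p)-s|>\beta/M$ for at least one relation.

Fix a relation. Group the first $2J$ letters of a block into $J$ consecutive couples, and let $\hat s$ be the fraction of couples that are related. Define
$$f=\tfrac12\Big(\mathbf 1\{\hat s>s+\tfrac\beta{2M}\}-\mathbf 1\{\hat s<s-\tfrac\beta{2M}\}\Big).$$
This is a nondecreasing function of the $J$ indicators. Let $\bar f$ be its mean when they are i.i.d. Bernoulli$(s)$. The penalty is
$$g=-(f(y)-\bar f)(f(y')-\bar f).$$

When the indicators have mean at most $3/M$, Chebyshev's inequality shows that $\hat s$ deviates from that mean by $\beta/(2M)$ or more with probability at most $12M/(J\beta^2)\le1/8$. Hence $|\bar f|\le1/16$. Applying the same bound at $s\pm\beta/M$, and using monotonicity, gives $|\mathbb E_pf|\ge3/8$ whenever $|s(p)-s|>\beta/M$. For such $p$,
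$$\mathbb E_pg=-(\mathbb E_pf-\bar f)^2\le-1/16.\tag{5}$$

For $j<2J$, define $u_j=h_j$ by replacing the first $\lceil j/2\rceil$ indicators in $g$ by independent Bernoulli$(s)$ variables and averaging. For $j\ge2J$, put $u_j=h_j=0$. These functions do not depend on $z$, so this penalty has no leakage.

We have $u_j=g_{z,j}$ unless $j$ is odd and less than $2J$. In that case one couple is split between the prefix and $x$. Its indicator has mean in $[0,2/M]$, as does its replacement, and changing one indicator changes $g$ by at most $1$. Thus $|u_j-g_{z,j}|\le2/M$. The total cost is at most $2J/M\le193/\beta^2$.

Finally, for $j<2J$,
$$\mathbb E_pu_j=-(F_j-\bar f)(\mathbb E_pf-\bar f),$$
where $F_j$ is the mean of $f$ when some indicators have mean $s$ and the others have mean $s(p)$. By monotonicity the two factors have the same weak sign. Therefore $\mathbb E_pu_j\le0$, with equality at $p_z$. This verifies (T3).

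**A random walk penalty.** Let $\hat p$ be the empirical distribution of the last block $y''$. By a fixed rule that does not involve $z$, select an admissible $(\varphi,\tau)$ with $\mathbb E_{\hat p}\varphi\ge\tau+2\beta$, if one exists. For a block $y$, define
$$S_t=\sum_{i\le t}(\varphi(y_i)-\tau),\qquad f(y)=\mathbf 1\{S_t>-1/\beta\text{ for all }t\le L\}.$$
Let $\bar f_z=\mathbb E_{p_z}f$, computed with $y''$ held fixed. If nothing is selected or $z$ is exempt, set $g_z=0$. Otherwise set
$$g_z=-(f(y)-\bar f_z)(f(y')-\bar f_z).$$
Put $h_0=-f(y)f(y')$ if a selection is made, and $h_0=0$ otherwise. For $j\ge1$, put $u_{z,j}=h_j=0$. Conditioning on $y''$ shows that $\mathbb E_pg_z\le0$, with equality at $p_z$. So (T3) holds.

If $z$ is not exempt, Hoeffding's lemma gives $\mathbb E_{p_z}e^{\beta(\varphi-\tau)}\le e^{-\beta^2/2}$. Consequently,
$$\mathbb P_{p_z}(S_j>-1/\beta)\le e^{1-\beta^2j/2}.\tag{6}$$

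For $1\le j<L$, the bound (6) applies both to $\bar f_z$ and to the average of $f$ over the first $j$ letters, *whatever the remaining letters are*. Both quantities are nonnegative, so $|g_{z,j}|\le e^{1-\beta^2j/2}$. For $j\ge L$, conditioning on $y'$ and $y''$ makes the first factor average to zero, so $g_{z,j}=0$. We may take $\kappa_j=e^{1-\beta^2j/2}$, for a total cost of at most $6/\beta^2$.

Taking $j=L$ in (6) gives $\bar f_z\le G^{-M}\le\min(\alpha,1/10)$ for non-exempt $z$. For those $z$ we have $|g_z-h_0|\le2\alpha$. The exempt points form a fraction at most $\alpha$, and for them $|g_z-h_0|\le1$. The leakage is therefore at most $3\alpha$.

Now let $p$ be regular. Since $\mathbb E_p\|\hat p-p\|_1\le\sqrt{M/L}\le\beta/4$, we have $\|\hat p-p\|_1\le\beta$ with probability at least $3/4$. On this event, Lemma 8 ensures that a selection is made, and the selected $(\varphi,\tau)$ satisfies $\mathbb E_p\varphi\ge\tau+\beta$. By Hoeffding's lemma, $e^{-2\beta S_t}$ is then a supermartingale under $p$. The maximal inequality gives $\mathbb E_pf\ge1-e^{-2}$.

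By admissibility and Markov's inequality, all but a fraction $4\alpha$ of the points $z$ are exempt with probability at most $1/4$ over $y''$. For each such $z$,
$$\mathbb E_pg_z\le-\tfrac12\big(1-e^{-2}-\tfrac1{10}\big)^2\le-\tfrac14.\tag{7}$$

**Combining the penalties.** Average the functions and the numbers $\kappa_j$ of the three penalties. The cost is at most $(193+193+6)/(3\beta^2)\le131/\beta^2$, and the leakage is at most $\alpha$. Each penalty has nonpositive mean under every mixture, and mean zero under $p_z$. The last assertion of the proposition follows from (5) if $p$ is not regular, and from (7) if it is. ∎

**Completing the proof of Theorem 3.** Take $\eta=2000\varepsilon\le1/2$ and $G=\lfloor(c_1k)^{1/4}\rfloor$, where $c_1$ is a sufficiently small absolute constant. For $k\ge C$ we have $G\ge16$. The cost is $O(c_1k)$, so $12\eta\kappa/H\le\delta$. The length is $O(c_1Mk\log k)$, so $n\le H/2$. Lemma 5 therefore applies. Each $p_z$ is strictly positive, and hence so is $\mu$.

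By (2) and (T3), a mixture with $\mathbb E_pg_z\le-1/48$ loses at least $\eta/(36\cdot48)>\varepsilon$. In the null system, the learner's output is independent of $z$. Proposition 7 shows that this output is $\varepsilon$-optimal for the instance $z$ with probability at most $4\alpha$. By Lemma 5(b), letting $B\to\infty$, a successful learner must satisfy
$$\tfrac23\le4\alpha+\tfrac12\alpha(N+2).$$
Since $N\ge1$,
$$N\ge\frac1{10\alpha}=\frac{(G/8)^D}{10DG^2}\ge\frac{(ck)^{D/4}}{Mk}.$$
Finally, $D\ge(M-1)/2$ for the original value of $M$, whether it is even or odd. ∎

## 5 An Example with No Mismatch

At $\delta=0$, Algorithm 1 finds a near-optimal mixture with polynomially many samples. SoftMax PG need not do so, even with exact gradients.

Take two controllers that play $0$ and $1$, and let $p$ be the probability of playing $1$. The state $(y_1,y_2,y_3)$ records the last three actions, oldest first. Under $\mu$ these are i.i.d. Bernoulli$(0.9)$. Define
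$$\psi(p)=-\int_{0.9}^p(x-0.5)(x-0.6)(x-0.9)\,dx.$$
The function $\psi(p)/(p-0.9)$ is a cubic polynomial, so it is the mean of some function $F$ of three i.i.d. Bernoulli$(p)$ bits. Give action $a$ the reward
$$\tfrac12+\lambda(y_1-0.9)F(y_2,y_3,a),$$
with $\lambda>0$ small enough to keep it in $[0,1]$.

In the first three slots, $y_1$ is an initial bit and is independent of the other factor. Hence $v(p)=\frac12+\lambda\gamma^3\psi(p)$. The unique maximizer is $p=0.9$, for which $\mu$ is stationary. The mismatch is exactly $1$.

The point $p=1/2$ is a strict, suboptimal local maximum. SoftMax PG starts there and never moves, so the constant $c$ in Theorem 1 of [1] equals $1/2$. Read as a bound on the optimality gap, that theorem therefore needs an additional hypothesis. None of our proofs relies on it.

## 6 Conclusion

With rollouts and no dependence on the number of states, the best mixture can be found in polynomially many samples when the mismatch is at most $1+\varepsilon(1-\gamma)/8$. For horizons at least a constant multiple of $M$, replacing $1/8$ by a large constant makes the cost exponential in $M$. At that same mismatch, a policy that randomizes over short blocks of controllers still matches the best mixture at polynomial cost.

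We have not determined the constants in the exponents, or the exact location of the threshold. Our lower bounds also leave open what is possible with exact gradients, with a simulator that restores states, or with the additional structure of a queueing network.
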